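# Sharp Bounds for Semidefinite Relaxations of the Quadratic Assignment Problem with a Given Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Povh and Rendl studied three semidefinite relaxations of the quadratic assignment problem (QAP). All have a matrix variable of order $n^2$, and they use about $n^2$, $n^3$ and $n^4/2$ linear constraints. We determine, up to constant factors, what any relaxation of this order can achieve with $m$ constraints chosen independently of the data. Quality is measured on maximization problems with nonnegative data.

For general quadratic objectives, the best worst-case ratio to the doubly nonnegative bound is $\Theta(\max\{n^2/\sqrt m,\sqrt n\})$ when $n^2+n+1\le m\le(\frac12-\varepsilon)n^4$ and $\varepsilon>0$ is fixed. The ratio is $1$ when $m\ge n^4/2$. Hence the gangster relaxation stays optimal up to a constant factor until one spends asymptotically as many constraints as the doubly nonnegative relaxation itself. For Koopmans–Beckmann objectives and $n^2+n+1\le m\le n^3$, the best worst-case ratio to the true optimum is $\Theta(n^2/\sqrt m)$.

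**Key words**: quadratic assignment problem, semidefinite relaxations, doubly nonnegative matrices, gangster constraints, lower bounds.

**AMS Subject Classification (2020)**: 90C22, 90C27, 90C20, 52A27.

## 1 Introduction

Let $\Pi$ be the set of permutation matrices of order $n$. Lawler's form [9] of the quadratic assignment problem asks us to optimize $x^TLx$ over all $x=\mathrm{vec}(X)$ with $X\in\Pi$. In the original form of Koopmans and Beckmann [8] we have $L=B\otimes A+\mathrm{Diag}(\mathrm{vec}(C))$. Either problem is a linear program over

$$\mathcal F=\mathrm{conv}\{xx^T: x=\mathrm{vec}(X),\ X\in\Pi\}.$$

Write $Y_{ia,jb}$ for the variable which replaces $x_{ia}x_{jb}$. Povh and Rendl [15] proved that $\mathcal F$ consists of the completely positive matrices satisfying the $n^2+n+1$ equations

$$\sum_aY_{ia,ja}=\delta_{ij}\ \ (i\le j),\qquad \sum_iY_{ia,ib}=\delta_{ab}\ \ (a\le b),\qquad \sum_{i,a,j,b}Y_{ia,jb}=n^2. \tag{1}$$

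From this they derived three semidefinite programs (SDP). The first, $QAP_{AW1}$, imposes (1) and $Y\succeq0$, and strengthens a relaxation of Anstreicher and Wolkowicz [2]. The second, $QAP_{ZKRW1}$, adds the gangster equations

$$Y_{ia,ib}=0\ \ (a\ne b),\qquad Y_{ia,ja}=0\ \ (i\ne j), \tag{2}$$

and is equivalent to the gangster model of Zhao et al. [19]. The third, $QAP_{\mathcal K_0^*}$, also requires $Y\ge0$. It is now called the doubly nonnegative relaxation, and we denote its feasible set by $\mathcal D$.

The doubly nonnegative bound is used in recent exact solvers [5, 7]. Its size has also motivated relaxations which keep only some of the sign constraints, see for instance [18]. It is natural to ask whether better constraints could give nearly the same bound at a smaller cost. Such constraints could be dense, and need not resemble (1) or (2).

We know of three related lines of work. Barvinok [3] and Pataki [14] showed that an SDP with $m$ constraints has feasible points of rank $O(\sqrt m)$. This does not separate a relaxation from $\mathcal D$, because the vertices of $\mathcal F$ have rank one. Lower bounds on the size of relaxations compare an SDP with the integer optimum [10], or replace the semidefinite constraint by simpler ones [4, 6, 17]. Here the semidefinite constraint is kept and the linear constraints are counted. Closest to our upper bounds is the work of Makarychev, Manokaran and Sviridenko [12], who improved on Nagarajan and Sviridenko [13]. They proved that the Adams–Johnson linear program [1], and hence $\mathcal D$, is within a factor $O(\sqrt n)$ of the maximum for nonnegative Koopmans–Beckmann data. Their proof uses the $\Theta(n^4)$ sign constraints.

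As in [12, 13], we consider maximization with nonnegative data. The constraints are fixed before the data are known, as they are in the three programs above. We obtain the following results.

- In Section 2 we show that every relaxation of order $n^2$ with $m\ge n^2$ constraints is off by a factor $\Omega(n^2/\sqrt m)$ on some Koopmans–Beckmann instance which $\mathcal D$ solves exactly.

- In Section 3 we show that for $m\le(\frac12-\varepsilon)n^4$ and $n\ge12/\varepsilon$, it exceeds the doubly nonnegative bound by a factor of at least $\varepsilon^{3/2}\sqrt n/64$ on some instance in Lawler's form.

- In Section 4 we analyse a family of relaxations between $QAP_{AW1}$ and $QAP_{ZKRW1}$. In particular, the $O(\sqrt n)$ guarantee of [12] holds for the gangster model, which has no sign constraints.

- In Section 5 we conclude that these bounds match. Each of the three relaxations of [15] has, up to a constant factor, the best worst-case ratio to the doubly nonnegative bound that its number of constraints allows.

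### 1.1 Notation

Throughout, $n\ge5$, $N=n^2$ and $[n]=\{1,\dots,n\}$. We index $\mathbb R^N$ by the *cells* $p=(i,a)$ of an $n\times n$ board. A *line* is a row or a column of the board. Two distinct cells *conflict* if they lie on a common line, and are *compatible* otherwise.

The symmetric matrices of order $N$ form the space $\mathcal S_N$, with inner product $\langle Y,Z\rangle=\mathrm{trace}(YZ)$ and norm $\|\cdot\|_F$. We put $E_{pq}=e_pe_q^T$. The decomposition of $Q\in\mathcal S_N$ into its positive and negative spectral parts is $Q=Q_+-Q_-$. Thus $\|Q_-\|_F$ is the distance from $Q$ to the semidefinite cone, and it is a convex function of $Q$.

For a subspace $U\subseteq\mathbb R^N$, let $P_U$ be the orthogonal projector onto $U$, and let $\mathcal S(U)$ be the space of symmetric matrices with range in $U$. If $U$ has codimension $r$, then $\mathcal S(U)$ has codimension at most $rN$. The vectors with sum zero on every line form a subspace $W$ of codimension $2n-1$.

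A *model with $m$ constraints* is a set

$$\mathcal R=\{Y\in\mathcal S_N:\ Y\succeq0,\ (\langle Q_1,Y\rangle,\dots,\langle Q_m,Y\rangle)\in\Omega\}\supseteq\mathcal F, \tag{3}$$

where $Q_1,\dots,Q_m\in\mathcal S_N$ and $\Omega\subseteq\mathbb R^m$ is convex. A product of intervals $\Omega$ gives $m$ linear equations or inequalities. Our lower bounds hold for every $\Omega$, and our upper bounds use only equations. The results therefore do not depend on which of these two definitions is adopted.

A *profit matrix* is a nonzero, entrywise nonnegative $L\in\mathcal S_N$ which vanishes on conflicting pairs. (These entries do not affect the value of a permutation.) It is of *Koopmans–Beckmann type* if

$$L_{ia,jb}=A_{ij}B_{ab}+\delta_{ij}\delta_{ab}C_{ia},$$

where $A,B,C\ge0$, and $A,B$ are symmetric with zero diagonal. We write $\mathrm{val}_{\mathcal R}(L)=\sup\{\langle L,Y\rangle:Y\in\mathcal R\}$. The optimal value of the QAP is then $\mathrm{val}_{\mathcal F}(L)>0$.

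### 1.2 Technical preliminaries

The first lemma is contained in [15, Lemma 7].

**Lemma 1** *Every $Y\in\mathcal D$ satisfies (2), and $\sum_{q\in\ell}Y_{pq}=Y_{pp}$ for every cell $p$ and every line $\ell$.*

Both lower bounds perturb the barycenter $\bar Y$, the average of $xx^T$ over all permutations.

**Lemma 2** *Let $\mathcal R$ be a model (3). If $\Delta\in\mathcal S(W)$ satisfies $\Delta\succeq-P_W$ and $\langle Q_l,\Delta\rangle=0$ for all $l$, then $\bar Y+\Delta/(n-1)\in\mathcal R$.*

**Proof:** The entries of $\bar Y$ are $1/n$ on the diagonal, $0$ on conflicting pairs and $1/(n(n-1))$ on compatible pairs. Also $(P_W)_{ia,jb}=(\delta_{ij}-1/n)(\delta_{ab}-1/n)$. With $J$ the matrix of all ones, this gives

$$\bar Y=\frac1{n^2}J+\frac1{n-1}P_W .$$

The perturbed matrix is therefore positive semidefinite. It has the same constraint values as $\bar Y\in\mathcal F\subseteq\mathcal R$. □

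**Lemma 3** *Let $d\ge8$ and $1\le r\le d/4$. Let $\Gamma_1,\Gamma_2$ be independent matrices with independent standard normal entries, each having $r$ columns and at least $3d/4$ rows. Then*

$$\Pr\big(\|\Gamma_1\Gamma_2^T\|_F\le d\sqrt r/8\big)\le2^{-rd/8}.$$

**Proof:** The product of the $r$ largest squared singular values of $\Gamma_1\Gamma_2^T$ is $\xi=\det(\Gamma_1^T\Gamma_1)\det(\Gamma_2^T\Gamma_2)$. By the inequality of arithmetic and geometric means, the event in question implies $\xi\le(d/8)^{2r}$.

Gram–Schmidt orthogonalization shows that $\xi$ is a product of $2r$ independent $\chi^2$ variables, each with at least $d/2$ degrees of freedom. Put $s=\lfloor d/8\rfloor\ge d/16$. For $f\ge d/2$ we have

$$\mathbb E(\chi^2_f)^{-s}=\prod_{l=1}^s(f-2l)^{-1}\le(4/d)^s.$$

Markov's inequality for $\xi^{-s}$ bounds the probability by $(d/8)^{2rs}(4/d)^{2rs}=2^{-2rs}\le2^{-rd/8}$. □

## 2 A lower bound for models with few constraints

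If a model gives good bounds on all instances with a single edge, then duality provides matrices of small trace which nearly dominate a random matrix of low rank. These certificates lie in a space of dimension at most $m+1$. We use the volume comparison behind the covering of a convex body by homothetic copies (see [16]) to find one certificate that serves many of the random matrices. Lemma 3 then gives a contradiction.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. For every model $\mathcal R$ with $m\ge n^2$ constraints there is a profit matrix $L$ of Koopmans–Beckmann type such that*

$$\mathrm{val}_{\mathcal F}(L)=\mathrm{val}_{\mathcal D}(L)=2,\qquad \mathrm{val}_{\mathcal R}(L)\ge c\,n^2/\sqrt m .$$

*Here $A$ is the adjacency matrix of a single edge, $B$ is that of a bipartite graph, and $C=0$.*

**Proof:** Let $A$ describe the edge $\{i,j\}$ and let $B\neq0$ be an adjacency matrix. Some permutation has value $2$. For $Y\in\mathcal D$, Lemma 1 and (1) give $\langle L,Y\rangle\le2\sum_{a,b}Y_{ia,jb}=2$. This proves the two equalities. Since $\mathrm{val}_{\mathcal R}(L)\ge2$, it also proves the theorem whenever $n^4/m$ is below any prescribed absolute constant.

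Put

$$h=\lfloor n/2\rfloor,\qquad d=(h-1)^2,\qquad r=\lceil72m/d\rceil,\qquad \delta=1/192 .$$

By the preceding observation we may assume that $n\ge9$ and $r\le\delta^2d/18$. Then $d\ge n^2/9$, $h^2\le2d$ and $r\le73m/d$.

Let $I_1=\{1,\dots,h\}$ and $I_2=\{h+1,\dots,2h\}$. For $\nu=1,2$, let $V_\nu$ consist of the vectors of $W$ supported on $I_\nu\times I_\nu$. Both spaces have dimension $d$. Put $V=V_1\oplus V_2$, and let $\mathcal Q\subseteq\mathcal S(V)$ be the span of $P_V$ and the matrices $P_VQ_lP_V$. Define

$$\mathcal Z=\{Z\in\mathcal S(V):Z\succeq0,\ Z-P_V\perp\mathcal Q\},\qquad \mu=\max_{Z\in\mathcal Z}\sum_{p\in I_1\times I_1}\ \sum_{q\in I_2\times I_2}|Z_{pq}| .$$

The maximum exists because the trace is constant on $\mathcal Z$. We claim that

$$\mu>\frac{\delta^2d^2}{24\sqrt r}. \tag{4}$$

Suppose that (4) fails.

*Step 1: dual certificates.* Let $G_1,G_2$ be $N\times r$ matrices with independent columns, those of $G_\nu$ being standard Gaussian vectors in $V_\nu$. Put $M=G_1G_2^T$ and $H=M+M^T\in\mathcal S(V)$. We have $\mathbb E\|M\|_F^2=rd^2$. The matrix $M$ is supported on $h^4$ entries, and each satisfies $\mathbb EM_{pq}^4\le3r(r+2)\le9r^2$.

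Write $M=M'+M''$, where $M'$ contains the entries of absolute value at most $12\sqrt r/\delta$ and $M''$ contains the others. Then

$$\mathbb E\|M''\|_F^2\le h^4\,\frac{9r^2\delta^2}{144\,r}\le\frac{\delta^2rd^2}4 .$$

Call $(G_1,G_2)$ *good* if $\|M\|_F\le2d\sqrt r$ and $\|M''\|_F\le\delta d\sqrt r$. By Markov's inequality this has probability at least $1/2$. For a good pair, the matrix $H'=P_V(M'+M'^T)P_V$ satisfies

$$\|H'\|_F\le3d\sqrt r,\qquad \|H-H'\|_F\le2\delta d\sqrt r,\qquad \max_{Z\in\mathcal Z}\langle H',Z\rangle\le\frac{24\sqrt r}{\delta}\,\mu\le\delta d^2. \tag{5}$$

The last maximum is an SDP in $\mathcal S(V)$ with the strictly feasible point $P_V$, so its dual attains the same value. Hence there is $Q\in\mathcal Q$ with $Q\succeq H'$ and $\mathrm{trace}(Q)\le\delta d^2$. This matrix belongs to

$$\mathcal C=\{Q\in\mathcal Q:\ \mathrm{trace}(Q)\le\delta d^2,\ \|Q_-\|_F\le3d\sqrt r\}.$$

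The set $\mathcal C$ is convex and compact, and has nonempty interior in $\mathcal Q$.

*Step 2: one certificate for many pairs.* Choose $\hat Q$ uniformly from $\mathcal C$, independently of $G_1,G_2$. Fix a good pair with certificate $Q$. The set $(1-\delta)Q+\delta\,\mathcal C$ lies in $\mathcal C$, so it contains $\hat Q$ with probability $\delta^{\dim\mathcal Q}\ge\delta^{m+1}$. If $\hat Q=(1-\delta)Q+\delta\tilde Q$ with $\tilde Q\in\mathcal C$, then

$$\hat Q\succeq H-\big[(H-H')+\delta H'+\delta\tilde Q_-\big].$$

By (5) this implies

$$\|(\hat Q-H)_-\|_F\le8\delta d\sqrt r. \tag{6}$$

By Fubini's theorem we can therefore fix $\hat Q\in\mathcal C$ such that (6) holds with probability at least $\frac12\delta^{m+1}>2^{-9m}$ over $G_1,G_2$.

*Step 3: no such certificate exists.* Our assumption on $r$ gives

$$\mathrm{trace}(\hat Q_+)\le\delta d^2+\sqrt{2d}\cdot3d\sqrt r\le2\delta d^2 .$$

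The compression of $\hat Q_+$ to $V_\nu$ thus has at most $d/4$ eigenvalues above $8\delta d$. Let $U_\nu\subseteq V_\nu$ be spanned by its other eigenvectors. Then $\dim U_\nu\ge3d/4$, and $U_\nu$ does not depend on $G_1,G_2$.

Take a singular value decomposition $P_{U_1}MP_{U_2}=\sum_{l=1}^r\sigma_lv_lw_l^T$ with $v_l\in U_1$ and $w_l\in U_2$. The vectors $z_l=(v_l+w_l)/\sqrt2$ are orthonormal, and

$$z_l^THz_l=\sigma_l,\qquad z_l^T\hat Qz_l\le v_l^T\hat Q_+v_l+w_l^T\hat Q_+w_l\le16\delta d .$$

Hence $\sigma_l\le16\delta d+z_l^T(\hat Q-H)_-z_l$, and (6) implies

$$\|P_{U_1}MP_{U_2}\|_F\le24\delta d\sqrt r=d\sqrt r/8 .$$

By Lemma 3 this has probability at most $2^{-rd/8}\le2^{-9m}$. This contradicts Step 2 and proves (4).

*Step 4: the instance.* Let $Z\in\mathcal Z$ attain $\mu$. There are $i\in I_1$ and $j\in I_2$ with

$$\sum_{a\in I_1,\,b\in I_2}|Z_{ia,jb}|\ge\mu/h^2 .$$

These entries sum to zero because $Z\in\mathcal S(V)$, so the positive ones sum to at least $\mu/(2h^2)$. Let $A$ describe the edge $\{i,j\}$, and let $B$ join $a\in I_1$ to $b\in I_2$ whenever $Z_{ia,jb}>0$.

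By Lemma 2, $Y=\bar Y+(Z-P_V)/(n-1)$ lies in $\mathcal R$. For our $i$ and $j$, all entries $(P_V)_{ia,jb}$ vanish, and $Z_{ia,jb}$ vanishes unless $a\in I_1$ and $b\in I_2$. Using $\bar Y\ge0$ and (4), we get

$$\langle L,Y\rangle=2\sum_{a,b}B_{ab}Y_{ia,jb}\ge\frac{\mu}{h^2(n-1)}\ge\frac{\delta^2d}{48\,n\sqrt r}\ge\frac{c\,n^2}{\sqrt m}.\qquad\square$$

## 3 A lower bound for models with many constraints

Theorem 4 leaves room for steady improvement as $m$ grows from $n^3$ to $n^4$. We now show that there is no such improvement for general profit matrices.

We build a perturbation in many steps, and each step leaves the large eigenvalues of the current sum unchanged. This is a spectral version of the freezing device used in discrepancy theory, see for instance [11].

**Theorem 5** *Let $0<\varepsilon<1/2$ and $n\ge12/\varepsilon$. For every model $\mathcal R$ with $m\le(\frac12-\varepsilon)n^4$ constraints there is a profit matrix $L$ with entries in $\{0,1,2\}$ such that*

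$$\mathrm{val}_{\mathcal D}(L)\le2n,\qquad \mathrm{val}_{\mathcal R}(L)\ge(\varepsilon n)^{3/2}/32 .$$

**Proof:** Let $\mathcal K$ be the space of matrices in $\mathcal S(W)$ which are orthogonal to $Q_1,\dots,Q_m$ and supported on compatible pairs. Membership in $\mathcal S(W)$ imposes at most $2n^3$ linear conditions, and the support imposes $n^3$. Therefore

$$\dim\mathcal K\ge\tfrac12n^4-m-3n^3\ge\tfrac34\varepsilon N^2 .$$

For a cell $p=(i,a)$ and a row $j\ne i$, we call $\{(p,(j,b)):b\ne a\}$ a *strip with root $p$*. There are fewer than $nN$ strips, and they partition the ordered compatible pairs. A *signing* of a strip is a matrix $\sum\pm(E_{pq}+E_{qp})$, where the sum runs over the pairs of the strip.

Put $\tau=\lfloor\varepsilon N/4\rfloor\ge\varepsilon N/8$. For $t=1,\dots,\tau$ we construct a matrix $Z_t\in\mathcal K$ and a signing $G_t$ of a strip with root $p_t$. With $\Delta_t=Z_1+\dots+Z_t$ and $\Delta_0=0$, they will have the following properties.

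(i) $\|\Delta_t\|_F^2=t$, and all eigenvalues of $\Delta_t$ lie in $[-2,2]$.

(ii) $p_t\ne p_s$ and $Z_te_{p_s}=0$ for all $s<t$.

(iii) $\langle G_t,\Delta_t\rangle\ge\sqrt{\varepsilon n}$.

Suppose that $t-1$ steps have been made. Let $U$ be spanned by the eigenvectors of $\Delta_{t-1}$ with eigenvalues in $[-1,1]$. By (i) its codimension is at most $t-1$. Consider

$$\mathcal K_t=\{Z\in\mathcal K\cap\mathcal S(U):\ Ze_{p_s}=0\ \text{ for }s<t,\ \ \langle Z,\Delta_{t-1}\rangle=0\}.$$

We have added at most $2(t-1)N+1\le\varepsilon N^2/2$ conditions, so $\dim\mathcal K_t\ge\varepsilon N^2/4$.

Let $\Phi$ be the orthogonal projection of $\mathcal S_N$ onto $\mathcal K_t$. The matrices $(E_{pq}+E_{qp})/\sqrt2$, taken over unordered compatible pairs, form an orthonormal basis of a space containing $\mathcal K_t$. Summing over ordered compatible pairs therefore gives

$$\sum_{(p,q)}\|\Phi(E_{pq}+E_{qp})\|_F^2=4\dim\mathcal K_t\ge\varepsilon N^2 .$$

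Some strip contributes at least $\varepsilon n$ to this sum. Its root $p_t$ is new, because strips with earlier roots contribute zero.

The contribution of a strip is the mean of $\|\Phi(G)\|_F^2$ over its signings $G$. We can thus choose a signing $G_t$ with $\|\Phi(G_t)\|_F^2\ge\varepsilon n$. After replacing $G_t$ by $-G_t$ if necessary, we also have $\langle G_t,\Delta_{t-1}\rangle\ge0$. Set

$$Z_t=\Phi(G_t)/\|\Phi(G_t)\|_F .$$

Property (ii) is clear, and (iii) follows from $\langle G_t,Z_t\rangle=\|\Phi(G_t)\|_F$. Since $Z_t\perp\Delta_{t-1}$, we have $\|\Delta_t\|_F^2=t$. Both $U$ and $U^\perp$ are invariant under $\Delta_{t-1}$ and $Z_t$. On $U$ each of these matrices has spectral norm at most $1$, and on $U^\perp$ the matrix $Z_t$ vanishes. This proves (i) and completes the construction.

Let $\Delta=\Delta_\tau$. By (ii), later steps do not change row or column $p_t$, so $\langle G_t,\Delta\rangle\ge\sqrt{\varepsilon n}$ for every $t$. Let $L_t$ be the $0/1$ matrix which marks the positions in the support of $G_t$ where $\Delta$ is positive. Since $\Delta\in\mathcal K$, its entries sum to zero on every strip. Hence

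$$\langle L_t,\Delta\rangle\ge\tfrac12\langle G_t,\Delta\rangle\ge\tfrac12\sqrt{\varepsilon n}.$$

Put $L=\sum_tL_t$. The roots are distinct, so $L$ has entries in $\{0,1,2\}$. By (i) and Lemma 2, the matrix $\bar Y+\Delta/(2(n-1))$ belongs to $\mathcal R$. Thus

$$\mathrm{val}_{\mathcal R}(L)\ge\frac{\tau\sqrt{\varepsilon n}}{4n}\ge\frac{(\varepsilon n)^{3/2}}{32}.$$

On the other hand, for $Y\in\mathcal D$, nonnegativity and Lemma 1 give $\langle L_t,Y\rangle\le2Y_{p_tp_t}$. Summing over the distinct roots yields $\langle L,Y\rangle\le2\,\mathrm{trace}(Y)=2n$. □

**Remark 1** *Both constructions also give bad minimization instances with nonnegative costs, obtained by marking the negative entries of the perturbation. In Theorem 5, for example, all points of $\mathcal D$ then have cost in $[0,2n]$, while the minimum over $\mathcal R$ is at most $2n-(\varepsilon n)^{3/2}/32$.*

**Remark 2** *Theorems 4 and 5 also hold for models of order $n^2+1$, such as those in [19]. We border $\bar Y$ by its diagonal and the corner entry $1$, and leave the border unchanged. The Schur complement is $P_W/(n-1)$, so Lemma 2 remains valid. The equations expressing the row and column sums need not be counted, since perturbations in $\mathcal S(W)$ preserve them.*

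## 4 A family of SDP relaxations for QAP

Let $1\le k\le n$, and partition $[n]$ into $\kappa=\lceil n/k\rceil$ groups of size at most $k$. We define $\mathcal R_k$ by $Y\succeq0$, the equations (1), and

$$\begin{aligned}Y_{ia,ib}&=0&&\text{for all } i \text{ and all } a\ne b\text{ in the same group},\\ Y_{ia,ja}&=0&&\text{for all } a \text{ and all } i\ne j\text{ in the same group}.\end{aligned}$$

This model has at most $kn^2+n+1$ constraints. The sets $\mathcal R_1$ and $\mathcal R_n$ are the feasible sets of $QAP_{AW1}$ and $QAP_{ZKRW1}$.

For $Y\in\mathcal R_k$ we put $x_p=Y_{pp}$. By (1), these numbers form a doubly stochastic matrix. We write $Y_{pq}=\langle v_p,v_q\rangle$, where $v_p=\sqrt{x_p}\,u_p$ and $u_p$ is a unit vector. If $x_p=0$, we take $u_p$ orthogonal to all the other $u_q$. The vectors $u_q$ on any line then split into $\kappa$ orthonormal systems.

**Lemma 6** *Let $Y\in\mathcal R_k$.*

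*(i) For every cell $p$ and every line $\ell$ we have $\sum_{q\in\ell}\langle u_p,u_q\rangle^2\le\kappa$.*

*(ii) If all rows of $B$ have Euclidean norm at most $s$, then for all $i\in[n]$ and $z\in\mathbb R^n$,*

$$\sum_{j,a,b}z_jB_{ab}Y_{ia,jb}\le\sqrt\kappa\,s\,\|z\|.$$

*The same holds with the rows and columns of the board interchanged.*

**Proof:** Part (i) is Bessel's inequality, applied to each of the $\kappa$ systems. The sum in (ii) equals $\sum_b\langle\sum_aB_{ab}v_{ia},\sum_jz_jv_{jb}\rangle$. Splitting the sum over $a$ into groups gives

$$\sum_b\Big\|\sum_aB_{ab}v_{ia}\Big\|^2\le\kappa\sum_{a,b}B_{ab}^2x_{ia}\le\kappa s^2 .$$

By (1) we have $\sum_b\|\sum_jz_jv_{jb}\|^2=\|z\|^2$. The claim follows from the Cauchy–Schwarz inequality. □

To compare $\mathcal R_k$ with $\mathcal D$ we must construct points of $\mathcal D$. We use a vector form of the standard embedding of a substochastic matrix into a doubly stochastic matrix of twice the order.

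**Lemma 7** *Let $S\in\mathcal S_N$ be nonnegative, vanish on conflicting pairs, and have diagonal $s$. Suppose that $S\succeq ss^T$, and that for all cells $p$ and lines $\ell$,*

$$\sum_{q\in\ell}S_{pq}\le s_p,\qquad\sum_{q\in\ell}s_q\le\tfrac12 . \tag{7}$$

*Then $\langle L,S\rangle\le100\,\mathrm{val}_{\mathcal D}(L)$ for every profit matrix $L$.*

**Proof:** Since $S\succeq ss^T$, there are a unit vector $w_0$ and vectors $w_p$ with $\langle w_0,w_p\rangle=s_p$ and $\langle w_p,w_q\rangle=S_{pq}$. Choose a set $I$ of rows and a set $I'$ of columns, both of size $h=\lfloor n/2\rfloor$. Give each $i\in I$ its own column $i^*\notin I'$, and each $a\in I'$ its own row $a^\circ\notin I$. For $i\in I$ and $a\in I'$ put

$$f_{i,a}=f_{a^\circ,i^*}=w_{ia},\qquad f_{i,i^*}=w_0-\sum_{b\in I'}w_{ib},\qquad f_{a^\circ,a}=w_0-\sum_{j\in I}w_{ja}.$$

If $n$ is odd, one row and one column remain, and we assign $w_0$ to their common cell. All other cells receive the zero vector.

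On every line the vectors $f_p$ are pairwise orthogonal and sum to $w_0$. Their Gram matrix $Y'$ therefore satisfies (1). The first inequality in (7) shows that each $w_p$ has a nonnegative inner product with each of the two types of difference above. The second shows the same for two differences, and for a difference and $w_0$. Hence $Y'\in\mathcal D$, and

$$\mathrm{val}_{\mathcal D}(L)\ge\sum_{p,q\in I\times I'}L_{pq}S_{pq}.$$

Now choose $I$ and $I'$ independently and uniformly. Any two cells lie in $I\times I'$ with probability at least $\big(\frac{h(h-1)}{n(n-1)}\big)^2\ge\frac1{100}$. Taking expectations completes the proof. □

**Theorem 8** *For every profit matrix $L$ we have $\mathrm{val}_{\mathcal R_k}(L)\le1600\sqrt{2n\kappa}\;\mathrm{val}_{\mathcal D}(L)$.*

**Proof:** Let $Y\in\mathcal R_k$ and put $y_p=(x_p+1/n)/2$. Then $y$ has sum one on every line, $y_p\ge1/(2n)$ and $x_p\le2y_p$. Define

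$$K_{pq}=\frac1\kappa\min\{y_p,y_q\}\,\langle u_p,u_q\rangle^2,\qquad T=yy^T+K .$$

The matrix $(\min\{y_p,y_q\})$ is the Gram matrix of the indicator functions of the intervals $[0,y_p]$. So $K\succeq0$ by the Schur product theorem. By Lemma 6(i),

$$\sum_{q\in\ell}T_{pq}\le2y_p\qquad\text{for all }p\text{ and }\ell. \tag{8}$$

The inequality of arithmetic and geometric means gives

$$T_{pq}\ge\frac{2\sqrt{y_py_q}\,|\langle u_p,u_q\rangle|}{\sqrt{2n\kappa}}\ge\frac{|Y_{pq}|}{\sqrt{2n\kappa}}. \tag{9}$$

Let $S$ have diagonal $s=y/4$, equal $T/16$ on compatible pairs, and vanish on conflicting pairs. Then (7) holds. Indeed, the first sum equals $s_p$ if $p\in\ell$, and is at most $y_p/8$ otherwise. The second sum is $1/4$.

Let $T^\circ$ be obtained from $T$ by setting the entries on compatible pairs to zero. Then

$$16\,(S-ss^T)=K+\big(4\,\mathrm{Diag}(y)-T^\circ\big).$$

By (8), row $p$ of $T^\circ$ has sum at most $4y_p$. The matrix in parentheses is therefore diagonally dominant with nonnegative diagonal, so $S\succeq ss^T$.

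By (9) and $Y_{pp}\le8s_p$, we have $Y_{pq}\le16\sqrt{2n\kappa}\,S_{pq}$ on the support of $L$. The theorem now follows from Lemma 7. □

For Koopmans–Beckmann data a bound of the same order holds against the true optimum. As in [12, 13], we balance a permutation built from heavy edges against a random one. The order in which we remove indices below lets Lemma 6(ii) take the place of the sign constraints.

**Theorem 9** *For every profit matrix $L$ of Koopmans–Beckmann type we have $\mathrm{val}_{\mathcal R_k}(L)\le52\sqrt{n\kappa}\;\mathrm{val}_{\mathcal F}(L)$.*

**Proof:** Let $Y\in\mathcal R_k$ and $OPT=\mathrm{val}_{\mathcal F}(L)$. By Birkhoff's theorem, the linear part $\sum C_{ia}x_{ia}$ is at most $OPT$. It remains to bound the bilinear expression $\varphi(A,B)=\sum A_{ij}B_{ab}Y_{ia,jb}$. We may assume $A,B\neq0$.

Put $A_1=A$. Given $A_t\ne0$, choose a largest entry $\alpha_t$, and a row $i_t$ of largest Euclidean norm $r_t$. Obtain $A_{t+1}$ by setting to zero the rows and columns indexed by $i_t$ and by the two indices of the chosen entry. Apply the same procedure to $B$, obtaining matrices $B_t$, entries $\beta_t$, and rows $a_t$ of norm $s_t$. Stop as soon as one of the matrices is zero. Then

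$$\varphi(A,B)=\sum_t\big[\varphi(A_t-A_{t+1},B_t)+\varphi(A_{t+1},B_t-B_{t+1})\big].$$

The difference $A_t-A_{t+1}$ is a sum of at most three matrices $e_iz^T+ze_i^T$ with $\|z\|\le r_t$. By Lemma 6(ii), the first term in brackets is at most $6\sqrt\kappa\,r_ts_t$. The second has the same bound by symmetry.

Let $d_t$ be the sum of row $i_t$ of $A$, and $d_t'$ the sum of row $a_t$ of $B$. Since $r_t^2\le\alpha_td_t$ and $s_t^2\le\beta_td_t'$, we obtain

$$\varphi(A,B)\le12\sqrt\kappa\sum_tr_ts_t\le6\sqrt{n\kappa}\,\Big(\sum_t\alpha_t\beta_t+\frac1n\sum_td_td_t'\Big). \tag{10}$$

The index pairs of the entries $\alpha_t$ are disjoint, and so are those of the entries $\beta_t$. A permutation which maps the former to the latter shows that $\sum_t\alpha_t\beta_t\le OPT/2$.

The indices $i_t$ are distinct, and so are the $a_t$. Choose a permutation $\sigma$ with $\sigma(i_t)=a_t$ for all $t$. Mark each index independently with probability $1/2$. Let $\pi$ agree with $\sigma$ on the marked indices, and complete it to a permutation uniformly at random.

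Let $j\ne i$ and $b\ne\sigma(i)$. With probability at least $1/8$, the index $i$ is marked while $j$ and $\sigma^{-1}(b)$ are not. Hence $\Pr(\pi(i)=\sigma(i),\ \pi(j)=b)\ge1/(8n)$, and

$$OPT\ge\mathbb E\sum_{i,j}A_{ij}B_{\pi(i)\pi(j)}\ge\frac1{8n}\sum_td_td_t' .$$

Substituting in (10) gives $\varphi(A,B)\le51\sqrt{n\kappa}\;OPT$. Adding the linear part proves the theorem. □

## 5 Comparing the relaxations

We now compare the models $\mathcal R_k$ with all models of the same size. Define

$$\lambda(n,m)=\inf_{\mathcal R}\ \sup_L\frac{\mathrm{val}_{\mathcal R}(L)}{\mathrm{val}_{\mathcal D}(L)},\qquad \rho(n,m)=\inf_{\mathcal R}\ \sup_{L\text{ of KB type}}\frac{\mathrm{val}_{\mathcal R}(L)}{\mathrm{val}_{\mathcal F}(L)} .$$

Here $\mathcal R$ runs over the models with $m$ constraints. The matrix $L$ runs over all profit matrices in the first case, and over those of Koopmans–Beckmann type in the second.

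**Theorem 10** *There are absolute constants $c_1,c_2>0$ such that the following hold.*

*(i) If $0<\varepsilon<1/2$, $n\ge12/\varepsilon$ and $n^2+n+1\le m\le(\frac12-\varepsilon)n^4$, then*

$$c_1\max\Big\{\frac{n^2}{\sqrt m},\ \varepsilon^{3/2}\sqrt n\Big\}\le\lambda(n,m)\le c_2\max\Big\{\frac{n^2}{\sqrt m},\ \sqrt n\Big\}.$$

*(ii) If $m\ge n^4/2$, then $\lambda(n,m)=1$.*

*(iii) If $n^2+n+1\le m\le n^3$, then $c_1n^2/\sqrt m\le\rho(n,m)\le c_2n^2/\sqrt m$.*

**Proof:** The lower bounds in (i) and (iii) follow from Theorems 4 and 5. For the upper bounds take $k=\min\{n,\lfloor(m-n-1)/n^2\rfloor\}$. Then $\mathcal R_k$ has at most $m$ constraints, and $k\ge\min\{n,m/(3n^2)\}$. Consequently

$$n\kappa\le2n^2/k\le\max\{2n,\ 6n^4/m\},$$

and Theorems 8 and 9 apply.

For (ii), note that $\mathcal D$ is described by one equation or sign constraint for each entry above the diagonal, together with $2n+1$ of the equations (1). This makes $N(N-1)/2+2n+1\le n^4/2$ constraints, so $\lambda(n,m)\le1$. The reverse inequality holds because $\mathcal D$ is exact on the instances of Theorem 4. □

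Since $\varepsilon$ may depend on $n$ in Theorem 5, we can locate the point at which the ratio becomes bounded.

**Corollary 11** *Fix $\gamma\ge1$. The least number of constraints of a model $\mathcal R$ with $\mathrm{val}_{\mathcal R}(L)\le\gamma\,\mathrm{val}_{\mathcal D}(L)$ for all profit matrices $L$ is $n^4/2-O(n^{11/3})$. If the inequality is required only for matrices of Koopmans–Beckmann type, the least number is still $\Theta(n^4)$.*

**Proof:** The upper bounds are given by $\mathcal D$. If $m=(\frac12-\varepsilon)n^4$ with $\varepsilon\ge12/n$, then Theorem 5 forces $\varepsilon\le(64\gamma)^{2/3}n^{-1/3}$. The last assertion follows from Theorem 4. □

## 6 Summary and practical implications

Table 1 collects the results. The lower bounds in its first three lines hold for every model with the stated number of constraints.

| model | constraints | ratio to $\mathcal D$, general profits | ratio to optimum, Koopmans–Beckmann |
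|---|---|---|---|
| $QAP_{AW1}$ | $n^2+n+1$ | $\Theta(n)$ | $\Theta(n)$ |
| $\mathcal R_k$ | $\le kn^2+n+1$ | $\Theta(n/\sqrt k)$ | $\Theta(n/\sqrt k)$ |
| $QAP_{ZKRW1}$ | $\le n^3$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| best model, $\varepsilon$ fixed | $(\frac12-\varepsilon)n^4$ | $\Theta(\sqrt n)$ | $O(\sqrt n)$ |
| $QAP_{\mathcal K_0^*}$ | $\le n^4/2$ | $1$ | $O(\sqrt n)$, see [12] |

Table 1: Worst-case ratios for maximization with nonnegative data

Povh and Rendl observed that a single well-chosen equation often improves the Anstreicher–Wolkowicz bound considerably. By Theorem 4, no fixed choice of $O(n^2)$ further constraints improves the worst-case ratio by more than a constant factor. Up to $n^3$ constraints, gangster equations within groups are an optimal choice, again up to a constant factor. Beyond that point the ratio for general profits keeps the order $\sqrt n$ until $(\frac12-o(1))n^4$ constraints are used. Since $\Omega$ in (3) is arbitrary, the lower bounds also apply to any number of cutting planes, provided that together they involve only $m$ linear functions of $Y$.

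These are worst-case statements with large constants, and they do not predict the behaviour on benchmark instances with $n=30$. They also do not cover constraints selected from the data, for example by separation. They do show that, for models of this order, such a selection is necessary if one wants a constant-factor approximation of the doubly nonnegative bound with $o(n^4)$ constraints.

Two questions remain open. The first is the order of $\lambda(n,m)$ when $m=(\frac12-o(1))n^4$. The second concerns Koopmans–Beckmann data with $m$ between $n^3$ and $n^4/2$. There we know only that the best worst-case ratio to the doubly nonnegative bound lies between $\Omega(n^2/\sqrt m)$ and $O(\sqrt n)$.
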